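# Structural change implied by rolling window estimation in state space models: a diffusion limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling window estimation allows for structural change by fitting a constant-parameter model to the latest $L$ observations, but it specifies no model for the change. We study the model that it implies, namely the stationary law under which the rolling Bayesian forecasts are exactly right. The state space model is assumed to be smooth, geometrically mixing and identified by moments, with a compact convex parameter set and prior densities bounded above and away from zero. Under the implied law, the rolling posterior converges on the time scale $L^2$ to a reversible diffusion. Its invariant distribution is the prior, and its covariance is four times the inverse Fisher information. If the prior also gives mass to a submodel with $r$ zero restrictions, the diffusion is sticky on the submodel for $r=1$, and never enters or leaves it for $r\ge2$. The rolling Bayes factor remembers its verdict for $L^{\max(2,\,1+r/2)+o(1)}$ steps. The assumptions are verified, on compact parameter sets, for a linear Gaussian model and the realized stochastic volatility model with leverage.

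*Keywords*: Bayes factor; Diffusion limit; Fisher information; Forward and backward martingales; Rolling window estimation; State space model; Sticky diffusion; Structural change

## 1 Introduction

When a state space model is fitted to a long economic time series, its parameters are often suspected to drift. A common response is to keep the model and move the sample. Awaya and Omori (2018) make this feasible for Bayesian inference with a particle sampler that alternately learns a new observation and forgets the oldest one. They read the path of the rolling posterior as a record of structural change, and they compare nested models by their rolling marginal likelihoods.

A forecaster who reports the rolling predictive density at every date has specified a joint law for the whole series. We call it the rolling law. Any short stretch of it looks exactly like the constant-parameter model, but over long stretches the parameter moves. This paper asks how it moves. In other words, what kind of structural change does the user of a rolling window believe in?

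Muth (1960) answered the corresponding question for exponential smoothing, which is optimal for a random walk observed with noise. For an expanding window, simulation from the predictive densities makes the posterior a convergent martingale (e.g. Fong et al. (2023)). For a rolling window, the closest work that we know concerns urns. In the beta-Bernoulli model the rolling law is the finite-memory Pólya urn of Alajaji and Fuja (1994). Caron et al. (2007) use deletion from an urn to build time-varying mixtures, and Mori et al. (2021) study the autocorrelations of urns with a memory kernel. The seed bank model of Kaj et al. (2001) shows a related slowing of genetic drift by the squared mean age of a parent. Chains that replace the whole sample at each step appear in Pitt et al. (2002) and Reali and Griffiths (2010), and Kamatani (2011) derives a diffusion limit for a data augmentation chain. We are not aware of a limit theorem for the rolling law of a general parametric family, even with independent observations.

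Under the regularity, compactness and prior assumptions of Sections 2.1 and 3.1, we obtain two results. (1) The implied parameter process is the Langevin diffusion for the prior in the Fisher metric, with covariance $4I(\theta)^{-1}/L^2$ per observation. Neither conjugacy nor a compact state space is needed. (2) For two nested models that differ by $r$ restrictions, the rolling Bayes factor has memory $L^{\max(2,1+r/2)+o(1)}$. Thus a rolling window treats a single restriction as switching on and off on the time scale of the parameter drift, and three or more joint restrictions as polynomially more durable.

The chain of windows is not reversible, and in general it has no sufficient statistic of fixed dimension. Our proof uses the two steps of Awaya and Omori (2018). Learning produces a forward martingale and forgetting produces a backward martingale, in the spirit of Lyons and Zheng (1988). We construct a weighted score that cancels the backward martingale to first order.

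Section 2 defines the rolling law, and Section 3 states the limit theorems. Section 4 gives the lemmas and the decomposition behind them. Section 5 treats two examples, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 The rolling law in state space models

### 2.1 Model and assumptions

Let $y_t$ be an observation vector, $\alpha_t$ a state vector, and $z_t=(\alpha_t,y_t,\alpha_{t+1})$. Given the past, $(y_t,\alpha_{t+1})$ has Lebesgue density $\kappa_\theta(\alpha_t,y_t,\alpha_{t+1})$, which allows for a leverage effect. The state has stationary density $\mu_\theta$. We write $P_\theta$ for the stationary law, $p_\theta$ for densities of observations, and $\|\cdot\|_{q,\theta}$ for the norm of $L^q(P_\theta)$.

The parameter set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The model is defined on an open convex set $\Theta^+\supset\Theta$. The array of $j$th derivatives in $\theta$ is denoted by $\partial^j$, and $c,C$ denote positive constants.

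**Assumption 1.** The densities $\kappa_\theta$ and $\mu_\theta$ are positive and infinitely differentiable in $\theta$. There are a continuous function $B\ge1$ and constants $C_j$ such that, for all $\theta\in\Theta^+$, $j\ge0$ and $z=(\alpha,y,\alpha')$,
$$|\partial^j\log\kappa_\theta(z)|+|\partial^j\log\mu_\theta(\alpha)|\le C_jB(z),\qquad E_\theta e^{cB(z_1)}\le C .$$

**Assumption 2.** For all $\theta\in\Theta^+$, the strong mixing coefficient of $(z_t)$ at lag $n$ is at most $Ce^{-cn}$.

**Assumption 3.** There is a vector function $\psi=\psi(y_{1:m_0})$ with $\sup_{\theta\in\Theta}\|\psi\|_{q,\theta}<\infty$ for every $q$, and $|E_\theta\psi-E_\vartheta\psi|\ge c|\theta-\vartheta|$ for $\theta,\vartheta\in\Theta$.

Put $\ell_{i:j}(\theta)=\log p_\theta(y_{i:j})$, with $\ell_{i:j}=0$ for $i>j$. The Fisher information per observation is
$$I(\theta)=\lim_{n\to\infty}n^{-1}E_\theta[\nabla\ell_{1:n}\nabla\ell_{1:n}'].\tag{1}$$
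Lemma 4.1 shows that it exists and is nonsingular in the interior of $\Theta$.

### 2.2 The rolling law

Let $\Pi$ be a prior on $\Theta$. Let $P$ be the joint law of $\theta\sim\Pi$ and a series drawn from $P_\theta$. Its expectation, norms and observation densities are $E$, $\|\cdot\|_q$ and $p$. For a function of $\theta$ alone, $\|\cdot\|_q$ is the norm of $L^q(\Pi)$.

The window at time $t$ is $w_t=y_{t-L+1:t}$. Let $\pi_t$ be the exact posterior of $\theta$ given $w_t$, and let $\bar\theta_t$ be its mean. Let $\pi_t^+$ be the posterior given $y_{t-L:t}$. Learning takes $\pi_{t-1}$ to $\pi_t^+$, and forgetting takes $\pi_t^+$ to $\pi_t$. The *rolling law* $Q_L$ gives $y_{-L+1:n}$ the density
$$p(w_0)\prod_{t=1}^n p(y_t\mid w_{t-1}).\tag{2}$$
The factors in the product are the quantities estimated by the forward block sampling of Awaya and Omori (2018).

Since $P$ is stationary, induction shows that **any $L+1$ consecutive observations have the same distribution under $Q_L$ as under $P$**. We use this throughout. In particular $(w_t)$ is a stationary Markov chain under $Q_L$. Its $L$-step transition density is positive, so $Q_L$ is the only stationary law whose conditional densities are the rolling forecasts.

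If $\theta_t$ is drawn from $\pi_t$, then under $Q_L$ the window $w_t$ given $\theta_t$ is an exact sample from $P_{\theta_t}$. In this sense $\pi_t$ describes the current parameter of the series.

**Example 1.** Let $y_t\sim\mathcal N(\theta,1)$ independently given $\theta\sim\mathcal N(0,\sigma_0^2)$. This prior is not compactly supported, and the example serves only as motivation. Under $Q_L$ we have $y_t=\bar\theta_{t-1}+\epsilon_t$, with independent innovations of variance $1+O(L^{-1})$. The triangular average $T_t=\frac{2}{L(L+1)}\sum_{i=1}^L i\,y_{t-L+i}$ satisfies
$$T_t-T_{t-1}=\frac{2\epsilon_t}{L+1}-\frac{2\bar\theta_{t-1}}{L(L+1)\sigma_0^2}.$$
This points to the limit $dX=-2\sigma_0^{-2}X\,d\tau+2\,dW$ in the time $\tau=t/L^2$. A single increment of $\bar\theta_t$ has variance close to $2/L^2$, so the one-step variance gives only half of the diffusion coefficient.

## 3 Structural change under the rolling law

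### 3.1 Prior and limiting generator

Write $\theta=(\theta_a,\theta_b)\in\mathbb R^{d-r}\times\mathbb R^r$ with $1\le r\le d$. The restricted model is $\Theta_0=\Theta\cap\{\theta_b=0\}$, and $I_{aa}$ is the corresponding block of $I$.

**Assumption 4.** The prior is $\Pi=\omega\Pi_0+(1-\omega)\Pi_1$ with $0\le\omega<1$. The distributions $\Pi_0$ and $\Pi_1$ have Lebesgue densities $p_0$ on $\Theta_0$ and $p_1$ on $\Theta$, bounded above and away from zero. The set $\Theta_0$ contains an interior point of $\Theta$.

If $r=d$, then $\Pi_0$ is a point mass. If $\omega=0$, there is a single model and all references to $\Theta_0$ are dropped.

A function $f\in L^2(\Pi)$ is a pair of functions, $f_0$ on $\Theta_0$ and $f_1$ on $\Theta\setminus\Theta_0$. Define
$$\mathcal E(f,f)=2(1-\omega)\int\nabla f_1'I^{-1}\nabla f_1\,d\Pi_1+2\omega\int\nabla_af_0'I_{aa}^{-1}\nabla_af_0\,d\Pi_0 .\tag{3}$$
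Its domain consists of the pairs with $f_1\in H^1(\Theta)$ and $f_0\in H^1(\Theta_0)$. When $r=1$, we also require that $f_0$ be the trace of $f_1$ on $\Theta_0$.

The form is closed and densely defined. Its self-adjoint generator $\mathcal A$ is given by $\mathcal E(f,g)=-\int g\,\mathcal Af\,d\Pi$. By Rellich's theorem, $\mathcal A$ has an orthonormal basis of eigenfunctions.

### 3.2 Diffusion limit of the rolling posterior

Let $X^L$ be the piecewise linear process with $X^L_{t/L^2}=\bar\theta_t$.

**Theorem 3.1.** *Let Assumptions 1–4 hold. Under $Q_L$, as $L\to\infty$, $X^L$ converges weakly in $C([0,\infty),\Theta)$ to the stationary Markov process $X$ with marginal distribution $\Pi$ and semigroup $e^{\tau\mathcal A}$. For every $g\in L^1(\Pi)$, the finite-dimensional distributions of $\pi_{\lfloor\tau L^2\rfloor}(g)$ converge to those of $g(X_\tau)$.*

*Proof.* See Appendix A.7.

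*Remark 1.* For a single model,
$$\mathcal Af=\frac{2}{p_1}\nabla\cdot\left(p_1I^{-1}\nabla f\right),\tag{4}$$
with conormal reflection at the boundary. For Jeffreys' prior, $X$ is reflected Brownian motion of the Fisher metric, run at four times its usual speed. The limit is reversible although the chain of windows is not, and the latent dynamics enter only through $I$.

*Remark 2.* Let $\omega>0$. For $r=1$, only constants have zero energy, so $X$ is ergodic. It moves continuously and spends a fraction $\omega$ of its time on the hyperplane $\Theta_0$, so it is a sticky diffusion. For $r\ge2$, the indicator of $\Theta_0$ has zero energy. On this time scale the choice between the two models is then frozen, and the parameter diffuses within the chosen model.

### 3.3 Memory of the rolling Bayes factor

Let $\beta_t=\pi_t(\Theta_0)$. The ratio $\beta_t/(1-\beta_t)$ equals the prior odds times the rolling Bayes factor for the restricted model. The next theorem finds the time scale on which the verdict is forgotten.

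**Theorem 3.2.** *Let Assumptions 1–4 hold with $\omega>0$. Put $\gamma=\max(2,1+r/2)$, fix $\varepsilon>0$, and let $n=n_L$. Under $Q_L$, $\beta_0$ converges in distribution to a Bernoulli variable with mean $\omega$, and the following limits hold in probability.*

*(i) If $n\le L^{\gamma-\varepsilon}$, then $\beta_n-\beta_0\to0$.*

*(ii) If $n\le L^{1+r/2-\varepsilon}$, then $\max_{0\le t\le n}|\beta_t-\beta_0|\to0$.*

*(iii) If $n\ge L^{\gamma+\varepsilon}$, then $n^{-1}\sum_{t=0}^{n-1}\beta_t\to\omega$.*

*For $r=1$, the limit in (i) holds whenever $n/L^2\to0$, and that in (iii) whenever $n/L^2\to\infty$.*

*Proof.* See Appendix A.8.

## 4 Theoretical justification

Assumptions 1–3 are in force, and the prior is arbitrary until Section 4.4. Constants may depend on the exponents $q$ and $N$, but not on $L$ or $\theta$.

### 4.1 Local structure of the likelihood

Define $\Delta_{i:j}=\ell_{i:j}-\ell_{i+1:j}-\ell_{i:j-1}+\ell_{i+1:j-1}$ for $i\le j$. By telescoping,
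$$\ell_{s:t}=\sum_{s\le i\le j\le t}\Delta_{i:j}.\tag{5}$$
The terms of long range are small. To state this, put
$$G_{i:j}(\theta)=\max_{1\le n\le3}\ \sup_{|\vartheta-\theta|\le\delta/(j-i+1)}|\partial^n\Delta_{i:j}(\vartheta)| .$$

**Lemma 4.1.** *There is $\delta>0$ such that, for all $q,N\ge1$ and $\theta\in\Theta$:*

*(a) $\|\nabla\ell_{1:n}(\theta)\|_{q,\theta}\le C\sqrt n$.*

*(b) $E_\theta|1-e^{-\Delta_{0:k}(\theta)}|\le Ck^{-N}$ for $k\ge1$.*

*(c) $\|G_{0:k}(\theta)\|_{q,\theta}\le C(k+1)^{-N}$ for $k\ge0$.*

*(d) The limit (1) equals $-\sum_{k\ge0}E_\theta\nabla^2\Delta_{0:k}(\theta)$. It is bounded on $\Theta$, and its eigenvalues are bounded away from zero on the interior of $\Theta$.*

*Proof.* See Appendix A.1.

Let $d_H(p,\tilde p)^2=\int(\sqrt p-\sqrt{\tilde p})^2$. Given $y_{1:L}$, let $H(\theta,\vartheta)$ be the sum of two such distances: that between $p_\theta(y_0\mid y_{1:L})$ and $p_\vartheta(y_0\mid y_{1:L})$, and that between the corresponding densities of $y_{L+1}$.

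Let $\tilde\theta$ be a draw from $\pi_L$, conditionally independent of everything else given $y_{1:L}$. Then $(\tilde\theta,y_{1:L})$ and $(\theta,y_{1:L})$ have the same distribution.

**Lemma 4.2.** *There are functions $Z(\theta)=Z_L(\theta,y_{1:L})$, with $\|Z(\theta)\|_{q,\theta}\le C$ for every $q$, such that*
$$\sqrt L\{|\theta-\vartheta|+H(\theta,\vartheta)\}\le Z(\theta)+Z(\vartheta),\qquad\theta,\vartheta\in\Theta.$$
*Moreover, $E|g(\tilde\theta)-g(\theta)|\to0$ for every $g\in L^1(\Pi)$.*

*Proof.* See Appendix A.2.

### 4.2 Learning and forgetting increments

Call a function of $y_{t-L:t}$ a *forward difference* if it has mean zero given $w_{t-1}$, and a *backward difference* if it has mean zero given $w_t$. Under $Q_L$ the windows form a Markov chain in both directions of time. Hence forward differences are martingale differences, and backward differences are martingale differences in reversed time.

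For a function $g(\theta)$,
$$\pi_t(g)-\pi_{t-1}(g)=\{\pi_t^+(g)-\pi_{t-1}(g)\}-\{\pi_t^+(g)-\pi_t(g)\}\tag{6}$$
is a forward difference minus a backward difference. The next lemma bounds both.

**Lemma 4.3.** *Let $\Phi(\theta)=\Phi(\theta,y_{1:L})$ be square integrable. Let $D=E[\Phi\mid y_{0:L}]-E[\Phi\mid y_{1:L}]$ or $D=E[\Phi\mid y_{1:L+1}]-E[\Phi\mid y_{1:L}]$. Then*
$$E[D^2\mid y_{1:L}]\le E\left[\{\Phi(\tilde\theta)-\Phi(\theta)\}^2H(\theta,\tilde\theta)^2\mid y_{1:L}\right].$$

*Proof.* See Appendix A.3.

### 4.3 A triangularly weighted score

By Lemma 4.3, forgetting has little effect on a function that is nearly constant over the posterior. We add a small correction to a test function $f(\theta)$ to make it so. This is a form of the perturbed test function method (e.g. Ethier and Kurtz (1986)). Guided by Example 1, define
$$U_L(\theta)=\sum_{k=0}^{L-1}\sum_{i=1}^{L-k}\frac{iL}{L-k}\nabla\Delta_{i:i+k}(\theta),\tag{7}$$
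and let $U_t$ be the same function of $w_t$. Put $S_t=\nabla\log p_\theta(w_t)$ and $s_t=\nabla\log p_\theta(y_t\mid w_{t-1})$.

**Lemma 4.4.** *(a) $\|U_t\|_{q,\theta}\le CL^{3/2}$ and $\|U_t-U_{t-1}\|_{q,\theta}\le CL$.*

*(b) $U_t-U_{t-1}=Ls_t-S_{t-1}-R_t$, where $\zeta_L(\theta)=E_\theta|R_t|$ is uniformly bounded and tends to zero for each $\theta$.*

*(c) $2L^{-3/2}\{U_L(\tilde\theta)-U_L(\theta)\}+\sqrt L\,I(\theta)(\tilde\theta-\theta)\to0$ in probability.*

*Proof.* See Appendix A.4.

A vector field $v$ has *divergence* $\operatorname{div}v\in L^2(\Pi)$ if
$$\int v'\nabla\varphi\,d\Pi=-\int\varphi\operatorname{div}v\,d\Pi\tag{8}$$
for every $\varphi$ that is smooth on a neighbourhood of $\Theta$.

**Proposition 4.1.** *Let $f$ be smooth on a neighbourhood of $\Theta$, and let $v$ be a bounded measurable field with a divergence. Put $\Phi_t=f+2L^{-2}v'U_t$ and $F_t=\pi_t(\Phi_t)$. Then*
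$$F_t-F_{t-1}=\frac{2}{L^2}\{\pi_{t-1}(\operatorname{div}v)+e_t\}+M_t-D_t,\tag{9}$$
*where $M_t$ is a forward difference, $D_t$ is a backward difference, and $e_t$ is a function of $w_{t-1}$. With constants that do not depend on $f$ or $v$:*

*(a) $E|F_t-\pi_t(f)|\le CL^{-1/2}\|v\|_1$ and $E|e_t|\le\int|v|\zeta_L\,d\Pi$.*

*(b) For fixed $f$ and $v$, $\limsup_{L\to\infty}L\|D_t\|_2\le C\|\nabla f-Iv\|_2$.*

*(c) If $f=0$ and $q>2$, then $\|M_t\|_2+\|D_t\|_2\le CL^{-1}\|v\|_q$.*

*Proof.* See Appendix A.5.

When $v$ is close to $I^{-1}\nabla f$, part (b) makes the backward martingale negligible over $L^2$ steps, and the drift in (9) gives the generator (4).

### 4.4 Approximation of the generator

Eigenfunctions of $\mathcal A$ need not be smooth, so we approximate them. Energies on sets of mixed dimension are treated in this way by Bouchitté et al. (1997).

Call $(f,g)$ a *gradient pair* if $f$ is in the domain of $\mathcal E$ and $g\in L^2(\Pi)$ is a field with $g=\nabla f_1$ off $\Theta_0$ and $g_a=\nabla_af_0$ on $\Theta_0$. The component $g_b$ is unrestricted on $\Theta_0$.

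**Lemma 4.5.** *Let Assumption 4 hold.*

*(a) Every gradient pair is an $L^2(\Pi)$ limit of pairs $(\varphi_n,\nabla\varphi_n)$ with $\varphi_n$ smooth.*

*(b) If $v\in L^2(\Pi)$ has a divergence, there are bounded fields $v_n$ with $v_n\to v$ and $\operatorname{div}v_n\to\operatorname{div}v$ in $L^2(\Pi)$.*

*Proof.* See Appendix A.6.

## 5 Illustrative examples

We consider the two models of Awaya and Omori (2018). In each, $\Theta$ is a compact box inside the natural parameter space, and $\Theta^+$ is a slightly larger open box.

### 5.1 Linear Gaussian state space model

**Example 2.** Let $y_t=\alpha_t+\epsilon_t$ and $\alpha_{t+1}=\mu+0.25(\alpha_t-\mu)+\eta_t$. The errors are independent and normal with variances $\sigma^2$ and $2\sigma^2$, and $\theta=(\mu,\sigma^2)$.

Assumption 1 holds with $B=1+|z|^2$. The past and future of $(z_t)$ are linked only through a stable Gaussian autoregression, which gives Assumption 2. Assumption 3 holds with $\psi=(y_1,y_1^2)$.

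The long-run variance of $y_t$ is $41\sigma^2/9$ and $\sigma$ is a scale parameter, so $I^{-1}=\operatorname{diag}(41\sigma^2/9,\,2\sigma^4)$. A rolling window therefore treats $\log\sigma^2$ as a diffusion with variance $8/L^2$ per observation.

### 5.2 Realized stochastic volatility model with leverage

**Example 3.** Let
$$y_{1,t}=e^{\alpha_t/2}\epsilon_t,\qquad y_{2,t}=\alpha_t+\xi+u_t,\qquad\alpha_{t+1}=\mu+\phi(\alpha_t-\mu)+\eta_t .$$
The errors $(\epsilon_t,u_t,\eta_t)$ are jointly normal and independent over time, with variances $1,\sigma_u^2,\sigma_\eta^2$. The only nonzero correlation is $\rho$, between $\epsilon_t$ and $\eta_t$. We take $|\phi|<1$ and $|\rho|<1$.

Both $\log\kappa_\theta$ and $\log\mu_\theta$ are quadratic polynomials in $(\alpha_t,\alpha_{t+1},y_{2,t},y_{1,t}e^{-\alpha_t/2})$, with coefficients smooth in $\theta$. This vector is Gaussian under every $P_\theta$. Hence Assumption 1 holds with $B$ equal to one plus its squared norm. Assumption 2 holds as in Example 2.

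For Assumption 3, put $x_t=\log y_{1,t}^2-E\log\epsilon_t^2$ and $\sigma_\alpha^2=\sigma_\eta^2/(1-\phi^2)$. Under $P_\theta$,
$$E x_t=\mu,\qquad Ey_{2,t}=\mu+\xi,\qquad\operatorname{Cov}(x_t,y_{2,t})=\sigma_\alpha^2,\qquad\operatorname{Var}(y_{2,t})=\sigma_\alpha^2+\sigma_u^2,$$
$$\operatorname{Cov}(y_{2,t},y_{2,t+1})=\phi\sigma_\alpha^2,\qquad E[\operatorname{sign}(y_{1,t})y_{2,t+1}]=\rho\sigma_\eta\sqrt{2/\pi}.$$
Thus $\theta$ is a smooth function of finitely many moments, and this function is Lipschitz on their compact range.

The model without leverage imposes the single restriction $\rho=0$. For a prior as in Assumption 4 with $\omega>0$, the rolling law lets the leverage effect vanish and reappear continuously, on the same time scale $L^2$ as the other parameters. The joint hypothesis $\rho=\xi=0$, compared with the full model, does not change its status on that scale.

## 6 Conclusion

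For the regular models considered here, the rolling window implies a definite model of structural change. The window length sets its speed, the Fisher information sets its geometry, and the prior is its long-run distribution. The prior therefore governs the implied long-run forecasts, although it has little effect on any one window. For nested models, the number of restrictions determines how long a verdict lasts.

These results describe exact posteriors under the law that the procedure implies, rather than under an arbitrary data generating process. Noncompact parameter sets, and the subpolynomial factor in Theorem 3.2 for $r\ge2$, are not treated.

## A Proofs

### A.1 Proof of Lemma 4.1

We use the moment inequality for mixing sequences (Doukhan (1994), Section 1.4). Under Assumption 2, if $x_t$ is a fixed centred function of $z_{t:t+m_0}$ and $q\ge2$, then
$$\Big\|\sum_{t=1}^nx_t\Big\|_{q,\theta}\le C\sqrt n\,\|x_1\|_{2q,\theta}.\tag{10}$$
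Call a function of $(k,\theta)$ *negligible* if it is $O(k^{-N})$ for every $N$, uniformly on compact subsets of $\Theta^+$.

*Preliminary bounds and part (a).* Let $\lambda_\theta=\log\mu_\theta(\alpha_1)+\sum_{t=1}^n\log\kappa_\theta(z_t)$ and $\Sigma=\sum_{t=1}^nB(z_t)$. Then $|\partial^j\lambda_\theta|\le C_j\Sigma$, and $E_\theta e^{c\Sigma/n}\le C$ by Jensen's inequality. Choose $\delta\le1$ so that $4C_1\delta\le c$ and the closed $\delta$-neighbourhood of $\Theta$ lies in $\Theta^+$. For any function $F$ of $z_{1:n}$, the Cauchy–Schwarz inequality gives
$$E_\theta|F|=E_\vartheta\big[|F|e^{\lambda_\theta-\lambda_\vartheta}\big]\le C\|F\|_{2,\vartheta}\qquad\text{if }|\theta-\vartheta|\le\delta/n.\tag{11}$$

On the same ball, $|\partial^je^{\lambda_\vartheta}|\le C\Sigma^je^{C_1\delta\Sigma/n}e^{\lambda_\theta}$, which is integrable. We may therefore differentiate under the integral sign. Thus $p_\theta(y_{1:n})$ is smooth in $\theta$ for almost every $y_{1:n}$, and
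$$\partial^jp_\theta(y_{1:n})/p_\theta(y_{1:n})=E_\theta[e^{-\lambda_\theta}\partial^je^{\lambda_\theta}\mid y_{1:n}].$$
The chain rule and Hölder's inequality give
$$\|\partial^j\ell_{1:n}(\theta)\|_{q,\theta}\le C_{j,q}\,n^j,\qquad j\ge1.\tag{12}$$
For $j=1$, the terms $\nabla\log\kappa_\theta(z_t)$ are centred, and (10) proves (a).

*Part (b).* We use two copies of the state process, following an idea of Kleptsyna and Veretennikov (2008) and Douc et al. (2009). Let $z_{0:k}$ and $\tilde z_{0:k}$ each have law $P_\theta$, share the observations $y_{1:k-1}$, and be independent given them. The vector $(y_{0:k-1},\tilde y_k)$ has density $p_\theta(y_{0:k})e^{-\Delta_{0:k}}$. Hence
$$E_\theta|1-e^{-\Delta_{0:k}}|=\sup_{|\varphi|\le1}E_\theta[\varphi(y_{0:k-1},y_k)-\varphi(y_{0:k-1},\tilde y_k)].\tag{13}$$

Let $\theta$ range over a compact subset of $\Theta^+$. By (11) and a finite covering, there is a compact cube $\mathcal C$ with $P_\theta(z_1\notin\mathcal C)\le1/8$ throughout. Put $A_t=\{z_t\in\mathcal C,\ \tilde z_t\in\mathcal C\}$ and $K_t=\kappa_\theta(z_t)\kappa_\theta(\tilde z_t)$. By Assumption 1, $c_0\le K_t\le1/c_0$ on $A_t$ for some $c_0>0$.

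Given both copies, mark the times $t=1,\dots,k-1$ independently, with probabilities $c_01_{A_t}/K_t$. On the event that the first marked time is $t$, the joint density of the two copies is
$$\frac{\mu_\theta(\alpha_0)\mu_\theta(\tilde\alpha_0)K_0}{p_\theta(y_{1:k-1})}\ \prod_{s=1}^{t-1}(K_s-c_01_{A_s})\cdot c_01_{A_t}\cdot\prod_{s=t+1}^kK_s .$$
Since $\mathcal C$ is a product set, this density is unchanged when $(\alpha_{t+1:k+1},y_k)$ is exchanged with $(\tilde\alpha_{t+1:k+1},\tilde y_k)$. The integrand in (13) changes sign under the exchange. So (13) is at most twice the probability that no time is marked.

By (10) and Markov's inequality, except with negligible probability, each copy is outside $\mathcal C$ at no more than a quarter of the times. Then $A_t$ holds at half of the times or more, and the conditional probability of no mark is at most $(1-c_0^2)^{(k-1)/2}$. Thus (13) is negligible.

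*Part (c).* We show by induction on $j$ that $E_\theta[1\wedge|\partial^j\Delta_{0:k}(\theta)|]$ is negligible. The case $j=0$ follows from (b), since $1\wedge|x|\le2|1-e^{-x}|$. Let $F$ be a component of $\partial^j\Delta_{0:k}$. For a unit vector $a$ and $0<h\le\delta/(k+1)$,
$$|a'\nabla F(\theta)|\le\frac{|F(\theta)|+|F(\theta+ha)|}{h}+\int_0^h|\partial^2F(\theta+ua)|\,du .$$
By (11), (12) and the induction hypothesis, for every $N'$,
$$E_\theta[1\wedge|a'\nabla F(\theta)|]\le Ch^{-1}k^{-N'}+Chk^{j+2}.$$
Taking $h=k^{-N-j-2}$ and $N'=2N+j+2$ completes the induction.

For $j\ge1$, the inequality $|x|^q\le(1\wedge|x|)(1\vee|x|)^q$, the Cauchy–Schwarz inequality and (12) now show that $\|\partial^j\Delta_{0:k}(\theta)\|_{q,\theta}$ is negligible. On a ball of radius $h\le1$ and for $q>d$, Sobolev's inequality gives
$$\sup|F|^q\le Ch^{-d}\int(|F|^q+|\nabla F|^q).$$
Apply it to $F=\partial^j\Delta_{0:k}$, $j=1,2,3$, with $h=\delta/(k+1)$. Taking $E_\theta$ and using (11) inside the integral proves (c).

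*Part (d).* The information identity and (5) give
$$n^{-1}E_\theta[\nabla\ell_{1:n}\nabla\ell_{1:n}']=-\sum_{k<n}(1-k/n)E_\theta\nabla^2\Delta_{0:k}.$$
By (c), this converges to the stated bounded limit. Let $\bar\psi_n$ be the average of $\psi$ over the blocks of $y_{1:n}$. For interior $\theta$ and a unit vector $a$, Assumption 3 and (10) give
$$c\le|(a'\nabla)E_\theta\psi|=\big|E_\theta[(\bar\psi_n-E_\theta\psi)\,a'\nabla\ell_{1:n}]\big|\le Cn^{-1/2}\|a'\nabla\ell_{1:n}\|_{2,\theta}.$$
Letting $n\to\infty$ bounds $a'I(\theta)a$ from below. □

### A.2 Proof of Lemma 4.2

We may assume $L\ge m_0$. Let $\hat\theta$ be a measurable minimizer of $|\bar\psi_L-E_\vartheta\psi|$ over $\vartheta\in\Theta$. Then $c|\hat\theta-\theta|\le2|\bar\psi_L-E_\theta\psi|$, so (10) gives $\|\hat\theta-\theta\|_{q,\theta}\le CL^{-1/2}$.

Put $m=\lfloor L^{1/4}\rfloor$ and $p_\theta^{(n)}=p_\theta(y_0\mid y_{1:n})$. Since $p_\theta^{(k)}/p_\theta^{(k-1)}=e^{\Delta_{0:k}}$ and $d_H^2$ is at most the $L^1$ distance, Lemma 4.1(b) gives
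$$E_\theta\, d_H(p_\theta^{(L)},p_\theta^{(m)})^2\le\sum_{k>m}E_\theta|1-e^{-\Delta_{0:k}}|=O(L^{-N})$$
for every $N$.

Next, $d_H^2$ is at most the Kullback–Leibler divergence. We have $\log p_\theta^{(m)}=\sum_{k\le m}\Delta_{0:k}$, and its gradient has mean zero given $y_{1:m}$. Taylor's theorem gives, simultaneously for all $|\vartheta-\theta|\le\delta/(m+1)$,
$$d_H(p_\theta^{(m)},p_\vartheta^{(m)})^2\le|\vartheta-\theta|^2\,E_\theta\Big[\sum_{k\le m}G_{0:k}(\theta)\,\Big|\,y_{1:m}\Big].$$
The estimator $\hat\theta$ lies in this ball except with probability $O(L^{-N})$, and $d_H^2\le2$ always. Hence $\|d_H(p_\theta^{(L)},p_{\hat\theta}^{(m)})\|_{q,\theta}\le CL^{-1/2}$.

Since also $e^{\Delta_{0:k}}=p_\theta(y_k\mid y_{0:k-1})/p_\theta(y_k\mid y_{1:k-1})$, the same argument applies to the density of $y_{L+1}$, truncated to the last $m$ observations. Let $Z(\theta)$ be $\sqrt L$ times the sum of $|\hat\theta-\theta|$ and these two distances. The triangle inequality gives the first claim.

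The second claim follows for continuous $g$ because $\tilde\theta-\theta\to0$ in probability. It extends to $L^1(\Pi)$ by density, because $\theta$ and $\tilde\theta$ both have law $\Pi$. □

### A.3 Proof of Lemma 4.3

Fix $y_{1:L}$, and let $y$ be the additional observation. Put $a_\theta=p_\theta(y\mid y_{1:L})^{1/2}$ and $\bar p=\int a_\theta^2\,\pi_L(d\theta)$. With double integrals taken under $\pi_L\otimes\pi_L$, Bayes' formula gives
$$D\bar p=\frac12\iint\{\Phi(\theta)-\Phi(\vartheta)\}(a_\theta-a_\vartheta)(a_\theta+a_\vartheta).$$
Since $\iint(a_\theta+a_\vartheta)^2\le4\bar p$, the Cauchy–Schwarz inequality gives
$$D^2\bar p\le\iint\{\Phi(\theta)-\Phi(\vartheta)\}^2(a_\theta-a_\vartheta)^2.$$
The conditional density of $y$ is $\bar p$, so integration over $y$ gives the result. □

### A.4 Proof of Lemma 4.4

By (5),
$$U_L=\sum_{i=1}^L\nabla\ell_{i:L}+\sum_{k=0}^{L-1}\sum_{i=1}^{L-k}\frac{ik}{L-k}\nabla\Delta_{i:i+k}.$$
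The coefficients in the double sum are at most $k$. By Lemma 4.1(a) and (c), the two sums have norms $O(L^{3/2})$ and $O(L)$.

Put $\bar\Delta_k=(L-k)^{-1}\sum_{i=0}^{L-k-1}\nabla\Delta_{i:i+k}$. From (7),
$$U_L-U_{L-1}=L\sum_{k=0}^{L-1}\nabla\Delta_{L-k:L}-L\sum_{k=0}^{L-1}\bar\Delta_k ,$$
which has norm $O(L)$. This proves (a).

We have $s_L=\sum_{k=0}^L\nabla\Delta_{L-k:L}$ and $S_{L-1}=\sum_{k<L}(L-k)\bar\Delta_k$. So the identity in (b) holds with
$$R_L=L\nabla\Delta_{0:L}+\sum_{k<L}k\bar\Delta_k.$$
Each $\nabla\Delta_{0:k}$ is centred, so $E_\theta|\bar\Delta_k|\to0$ for fixed $k$ by the ergodic theorem. Lemma 4.1(c) supplies a summable bound, which proves (b).

For (c), we have
$$\big|\nabla\Delta_{i:i+k}(\tilde\theta)-\nabla\Delta_{i:i+k}(\theta)-\nabla^2\Delta_{i:i+k}(\theta)(\tilde\theta-\theta)\big|\le C(k+1)^2|\tilde\theta-\theta|^2\{G_{i:i+k}(\theta)+G_{i:i+k}(\tilde\theta)\}.$$
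If $|\tilde\theta-\theta|\le\delta/(k+1)$, this is Taylor's theorem. Otherwise, bound the three terms separately and use $1\le(k+1)|\tilde\theta-\theta|/\delta$.

The two variables $G$ have the same distribution, and $\|\tilde\theta-\theta\|_4\le CL^{-1/2}$. For each $k$, (7) has at most $L$ terms, with weights at most $L$. Therefore
$$E\big|U_L(\tilde\theta)-U_L(\theta)-\nabla U_L(\theta)(\tilde\theta-\theta)\big|\le CL .$$
Finally,
$$\frac2{L^2}\nabla U_L(\theta)=\sum_{k<L}\frac{2}{L(L-k)}\sum_{i=1}^{L-k}i\,\nabla^2\Delta_{i:i+k}(\theta).$$
For fixed $k$ the weights sum to $(L-k+1)/L$. The ergodic theorem and summation by parts show that the $k$th term converges in $L^1(P_\theta)$ to $E_\theta\nabla^2\Delta_{0:k}$. By Lemma 4.1(c) and (d), the whole sum converges to $-I(\theta)$. This proves (c). □

### A.5 Proof of Proposition 4.1

Put $D_t=\pi_t^+(\Phi_t)-\pi_t(\Phi_t)$ and $M_t=\pi_t^+(\Phi_t)-E[\Phi_t\mid w_{t-1}]$. These are a backward and a forward difference, and
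$$F_t-F_{t-1}=E[\Phi_t-\Phi_{t-1}\mid w_{t-1}]+M_t-D_t .$$
Insert Lemma 4.4(b). The term with $s_t$ vanishes, since $E_\theta[s_t\mid w_{t-1}]=0$. Taking $\varphi(\theta)=p_\theta(w_{t-1})$ in (8) gives $-\pi_{t-1}(v'S_{t-1})=\pi_{t-1}(\operatorname{div}v)$. This proves (9) with $e_t=-E[v'R_t\mid w_{t-1}]$. Part (a) follows from Lemma 4.4 by conditioning on $\theta$.

For (b), put $b=\nabla f-Iv$, which is bounded. We have
$$\begin{aligned}\sqrt L\{\Phi_L(\tilde\theta)-\Phi_L(\theta)\}={}&\sqrt L\{f(\tilde\theta)-f(\theta)\}+2L^{-3/2}v(\theta)'\{U_L(\tilde\theta)-U_L(\theta)\}\\&+2L^{-3/2}\{v(\tilde\theta)-v(\theta)\}'U_L(\tilde\theta).\end{aligned}$$
By Lemmas 4.2 and 4.4, this equals $\sqrt L\,b(\theta)'(\tilde\theta-\theta)$ plus a remainder that tends to zero in probability. Every term is bounded in every $L^q$, so the remainder tends to zero in every $L^q$. Lemmas 4.2 and 4.3 give
$$L^2ED_t^2\le8E\big[|b(\theta)|^2\{Z(\theta)^4+Z(\tilde\theta)^4\}\big]+o(1).$$
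By the second claim of Lemma 4.2, we may replace $b(\theta)$ by $b(\tilde\theta)$ in the term containing $Z(\tilde\theta)$, at a cost $o(1)$. The two terms are then equal. Conditioning on $\theta$ bounds each by $C\|b\|_2^2$.

For (c), conditioning on $\theta$ gives $\|\Phi_t\|_q\le CL^{-1/2}\|v\|_q$ and $\|\Phi_t-\Phi_{t-1}\|_2\le CL^{-1}\|v\|_2$. Lemmas 4.2 and 4.3 and Hölder's inequality then bound the $L^2$ norms of $D_t$ and of $\pi_t^+(\Phi_{t-1})-\pi_{t-1}(\Phi_{t-1})$ by $CL^{-1}\|v\|_q$. The latter variable differs from $M_t$ by at most $2\|\Phi_t-\Phi_{t-1}\|_2$ in norm. □

### A.6 Proof of Lemma 4.5

(a) For $\omega=0$, this is the density of smooth functions in $H^1(\Theta)$. Let $\omega>0$. Extend $f_0$ to a function in $H^1(\mathbb R^{d-r})$, and regard it as a function of $\theta$ that is constant in $\theta_b$. Mollification in $\theta_a$ approximates this function and its gradient in $L^2(\Pi)$. After subtracting it, we may assume $f_0=0$. If $r=1$, then $f_1$ now has zero trace.

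Dilate $f_1$ slightly about a point of $\Theta_0$ interior to $\Theta$, and multiply by a cutoff equal to one on $\Theta$. This approximates $f_1$ in $H^1(\Theta)$ by an element of $H^1(\mathbb R^d)$, with zero trace on $\{\theta_b=0\}$ if $r=1$. Such an element is a limit of functions in $C_c^\infty(\mathbb R^d\setminus\{\theta_b=0\})$. For $r=1$, this is the trace characterization of $H_0^1$ of a half-space. For $r\ge2$, it holds because the subspace has zero capacity.

It remains to approximate pairs with $f=0$ and $g=(0,g_b)1_{\Theta_0}$. We may take $g_b(\theta_a)$ to be smooth. Let $\chi\in C_c^\infty(\mathbb R^r)$ equal one near zero, and put $\varphi_n=g_b(\theta_a)'\theta_b\,\chi(n\theta_b)$. Then $\varphi_n\to0$ uniformly. Its gradient is uniformly bounded, vanishes for $|\theta_b|>C/n$, and equals $(0,g_b)$ on $\Theta_0$.

(b) Suppose that $(f,g)$ is orthogonal in $L^2(\Pi)$ to all pairs $(\operatorname{div}v,v)$ with $v$ bounded. We test with three kinds of fields, each of which has a bounded divergence.

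1. Take $v=1_{\Theta\setminus\Theta_0}\,\chi/p_1$, where $\chi$ is a smooth field with compact support in the interior of $\Theta$. This shows that $f_1\in H^1(\Theta)$ and $g=\nabla f_1$ off $\Theta_0$.

2. Take $v=1_{\Theta_0}(\chi,0)/p_0$, where $\chi$ is smooth with compact support in the relative interior of $\Theta_0$. This shows that $f_0\in H^1(\Theta_0)$ and $g_a=\nabla_af_0$ on $\Theta_0$.

3. If $r=1$, take $v=1_{\{\theta_b>0\}}(0,\chi)/\{(1-\omega)p_1\}$, with $\chi$ scalar and supported as in step 1. Then
$$\operatorname{div}v=\frac{1_{\{\theta_b>0\}}\nabla_b\chi}{(1-\omega)p_1}+\frac{1_{\Theta_0}\chi}{\omega p_0}.$$
Orthogonality gives $\int_{\Theta_0}(f_0-\operatorname{tr}f_1)\chi\,d\theta_a=0$.

Thus $(f,g)$ is a gradient pair. By (a) and (8), it is orthogonal to $(\operatorname{div}v,v)$ for every $v\in L^2(\Pi)$ with a divergence. Every such pair therefore lies in the closure of the linear space of pairs with $v$ bounded. □

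### A.7 Proof of Theorem 3.1

*Tightness.* Apply (6) to a coordinate of $\theta$, and let $D_t$ be either of the two differences. By Lemmas 4.2 and 4.3, its conditional variance has $L^4$ norm at most $CL^{-2}$. Also $D_t$ is a conditional expectation of a coordinate of $\theta-\tilde\theta$, so $\|D_t\|_8\le CL^{-1/2}$.

Rosenthal's inequality (Hall and Heyde (1980), Theorem 2.12) bounds the eighth moment of a martingale by a constant times the sum of two terms: the fourth moment of its total conditional variance, and the sum of the eighth moments of its increments. Applied in each direction of time, it gives
$$E_{Q_L}|\bar\theta_{t+n}-\bar\theta_t|^8\le C(n^4L^{-8}+nL^{-4})\le C(n/L^2)^2,\qquad1\le n\le L^2.\tag{14}$$
By Kolmogorov's criterion, $X^L$ is tight. Let $X$ be the limit along a subsequence. Since $E|\bar\theta_t-\theta|\to0$, each $X_\tau$ has law $\Pi$.

For continuous $g$ we have $E|\pi_t(g)-g(\bar\theta_t)|\to0$. For any $g\in L^1(\Pi)$ we have $E|\pi_t(g)|\le\|g\|_1=E|g(X_\tau)|$. By density, the variables $\pi_{\lfloor\tau L^2\rfloor}(g)$ converge in distribution to $g(X_\tau)$ along the subsequence, jointly with $X^L$ and for any finite set of pairs $(\tau,g)$.

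*Identification.* Fix $\tau<\tau'$. Let $\Psi$ be a continuous function, with $|\Psi|\le1$, of the path at finitely many times $\tau_i\le\tau$. Evaluate it at the points $\bar\theta_{\lfloor\tau_iL^2\rfloor}$.

Multiply (9) by $\Psi$, sum over $\lfloor\tau L^2\rfloor<t\le\lfloor\tau'L^2\rfloor$, and take expectations under $Q_L$. The terms $M_t$ vanish. The terms $e_t$ contribute $o(1)$ by dominated convergence. The $D_t$ are mutually orthogonal. Hence Proposition 4.1(a) and (b) give, in the limit,
$$\Big|E\Big[\Psi\Big\{f(X_{\tau'})-f(X_\tau)-2\int_\tau^{\tau'}\operatorname{div}v(X_u)\,du\Big\}\Big]\Big|\le C\sqrt{\tau'-\tau}\,\|\nabla f-Iv\|_2\tag{15}$$
for every smooth $f$ and every bounded $v$ with a divergence.

Now let $f$ be an eigenfunction, $\mathcal Af=-\lambda f$. Put $v=I^{-1}\nabla f_1$ off $\Theta_0$ and $v=(I_{aa}^{-1}\nabla_af_0,0)$ on $\Theta_0$. By (3) and (8), $2\operatorname{div}v=\mathcal Af$. Also $(f,Iv)$ is a gradient pair.

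Apply (15) to the approximations $\varphi_n$ and $v_n$ of Lemma 4.5. The right side tends to zero, and the left side converges because each $X_u$ has law $\Pi$. We obtain
$$E[\Psi f(X_{\tau'})]-E[\Psi f(X_\tau)]=-\lambda\int_\tau^{\tau'}E[\Psi f(X_u)]\,du ,$$
so $E[\Psi f(X_{\tau'})]=e^{-\lambda(\tau'-\tau)}E[\Psi f(X_\tau)]$.

The eigenfunctions span $L^2(\Pi)$, so $X$ is Markov with semigroup $e^{\tau\mathcal A}$. This determines its law, and the whole sequence converges. □

### A.8 Proof of Theorem 3.2

*Parts (i) and (ii).* Let $A$ be the event that exactly one of $\theta$ and $\tilde\theta$ lies in $\Theta_0$. For any $\varepsilon'>0$, Lemma 4.2 and Markov's inequality give
$$P(A)\le2\Pi_1(|\theta_b|\le L^{-1/2+\varepsilon'})+P(|\tilde\theta-\theta|>L^{-1/2+\varepsilon'})\le CL^{-r/2+r\varepsilon'}.$$
Since $E\beta_0=\omega$ and $E[\beta_0(1-\beta_0)]=P(A)/2\to0$, the Bernoulli limit follows.

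Apply (6) to $g=1_{\Theta_0}$. By Lemmas 4.2 and 4.3 and Hölder's inequality, each difference has second moment at most
$$E[1_AH(\theta,\tilde\theta)^2]\le CL^{-1}P(A)^{1-\varepsilon'}\le CL^{-1-r/2+\varepsilon/2},$$
if $\varepsilon'$ is small. A partial sum of the backward differences is their total minus a reversed partial sum. So Doob's inequality, applied in each direction, gives
$$E_{Q_L}\max_{t\le n}|\beta_t-\beta_0|^2\le CnL^{-1-r/2+\varepsilon/2}.$$
This proves (ii), and also (i) for $r\ge2$.

If $n/L^2\to0$, then (14) gives $\pi_n(g)-\pi_0(g)\to0$ in probability for continuous $g$. Approximating $1_{\Theta_0}$ in $L^1(\Pi)$ proves (i) for $r=1$, in its stronger form.

*Part (iii).* We construct a field that carries $\Pi_0$ to $\Pi_1$. Let $\theta^0\sim\Pi_0$ and $\theta^1\sim\Pi_1$ be independent, and let $\nu_u$ be the law of $\theta^u=(1-u)\theta^0+u\theta^1$.

For $0<u\le1$, the Lebesgue density of $\nu_u$ is at most $Cu^{-r}1\{|\theta_b|\le Cu\}$. Indeed, for $u\le1/2$, the variable $\theta_b^u=u\theta_b^1$ has a density with this bound, and $\theta_a^u$ has a bounded density given $\theta^1$. For $u>1/2$, the variable $\theta^u$ has a bounded density given $\theta^0$. Hence $\|d\nu_u/d\Pi\|_q\le Cu^{-r(1-1/q)}$.

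Put $u_L=L^{-1/2}/\log L$, and define a bounded field $v=v_L$ by
$$v(\theta)\,\Pi(d\theta)=\int_{u_L}^1E[\theta^1-\theta^0;\ \theta^u\in d\theta]\,du .$$
Then $\int v'\nabla\varphi\,d\Pi=\Pi_1(\varphi)-\nu_{u_L}(\varphi)$, so $\operatorname{div}v=d(\nu_{u_L}-\Pi_1)/d\Pi$. Also $|v|\le V$, where $V=C\int_0^1(d\nu_u/d\Pi)\,du$ belongs to $L^1(\Pi)$ and does not depend on $L$.

By Minkowski's inequality, $\|v\|_q\le C\int_{u_L}^1u^{-r(1-1/q)}du$. For $q>2$ close enough to 2, it follows that
$$\|v\|_q^2\le C\quad(r=1),\qquad\|v\|_q^2\le CL^{\gamma-2+\varepsilon/2}\quad(r\ge2).\tag{16}$$

Sum (9) with $f=0$ over $t=1,\dots,n$. Proposition 4.1(a) and (c) give
$$E_{Q_L}\Big|\frac1n\sum_{t=0}^{n-1}\pi_t(\operatorname{div}v)\Big|\le\frac{CL^{3/2}}n+\frac{CL\|v\|_q}{\sqrt n}+\int V\zeta_L\,d\Pi .$$
By (16) and dominated convergence, this tends to zero if $n\ge L^{\gamma+\varepsilon}$. For $r=1$ it tends to zero whenever $n/L^2\to\infty$.

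Finally, let $h=d(\Pi_0-\Pi_1)/d\Pi$, so that $\pi_t(h)=(\beta_t-\omega)/\{\omega(1-\omega)\}$. Integrating Lemma 4.1(a) along the segment from $\theta^0$ to $\theta^{u_L}$ gives
$$E|\pi_t(\operatorname{div}v-h)|\le E\int|p_{\theta^{u_L}}(w)-p_{\theta^0}(w)|\,dw\le Cu_L\sqrt L\to0 .$$
This proves (iii). □
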